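# A Short Proof of the Pseudo Dimension Bound for Multiplicative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schmitt (2000) showed that a feedforward network of $k$ product and sigmoidal units with $W$ parameters has pseudo dimension at most $4(Wk)^2+20Wk\log(36Wk)$, even if the unit types may be learned. His proof depends on Warren's method for counting cells, on a theorem about intermediate variables, and on Khovanskiĭ's bound for the number of connected components of a solution set. We prove the slightly stronger bound $4(Wk)^2+5Wk\log(7Wk)$ without these results and without Bézout's theorem. Beyond calculus and linear algebra, the proof needs only Sard's theorem and the fact that a compact curve consists of circles and arcs.

## 1 Introduction

A product unit raises its inputs to adjustable powers and multiplies the results (Durbin and Rumelhart, 1989). It can represent monomials of arbitrarily high degree, so one might fear that networks containing such units require very many training examples. The main theorem of Schmitt (2000, Theorem 11 and Corollary 13) rules this out. The pseudo dimension of a network of product and sigmoidal units is $O(W^2k^2)$, the same order that Karpinski and Macintyre (1997) obtained for sigmoidal units alone.

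Schmitt's proof reduces the theorem to several substantial results on connected components. Here we give a complete proof that counts only points. It has three steps.

1. Each dichotomy is represented by a parameter vector nearest to a generic point. This vector is a nondegenerate solution of a system of equations involving at most $W$ of the examples.
2. The transcendental functions are removed from this system one at a time. Each removal costs one variable and loses no solutions.
3. The solutions of the resulting polynomial system are counted by linear independence.

The theorem is obtained in full. Depth and exponents are unrestricted, inputs may be negative or zero, and unit types may vary.

Section 2 fixes the network model. Section 3 recalls the pseudo dimension and discusses earlier proofs and the ideas we take from them. The proof is in Section 4, and Section 5 compares it with the earlier one.

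## 2 Networks with Product and Sigmoidal Units

A *network* is a directed acyclic graph with $n$ input nodes and $k\ge1$ computation nodes. The only node without an outgoing connection is a computation node, called the output node. A computation node with inputs $x_1,\dots,x_r$ is either a *sigmoidal unit* or a *product unit*. These compute, respectively,

$$\sigma(w_1x_1+\dots+w_rx_r-t)\qquad\text{and}\qquad x_1^{w_1}\cdots x_r^{w_r},$$

where $\sigma(z)=1/(1+e^{-z})$. Each weight $w_i$ and each threshold $t$ is either a constant or a coordinate of the *parameter vector* $a\in\mathbb R^W$, where $W\ge1$. We write $\mathcal N(a,s)$ for the output of the network $\mathcal N$ on input $s\in\mathbb R^n$.

As in Schmitt (2000), $0^w=0$ for $w\ne0$. We take $0^0=1$, although the value $0$ would serve equally well. Schmitt requires the exponent of a negative input to be an integer. We drop this requirement by defining, for $x<0$, that $x^w=-|x|^w$ if $w$ is an odd integer and $x^w=|x|^w$ otherwise. This agrees with the usual power for integer $w$, so our upper bounds apply to his model.

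We distinguish three kinds of real numbers: zero, the odd integers, and all others. Prescribing the kind of each coordinate divides $\mathbb R^W$ into $3^W$ *categories*. For $\eta\in\{-1,0,1\}$ and $y>0$ we have

$$(\eta y)^w=\eta^w e^{w\ln y},\tag{1}$$

where $\eta^w\in\{-1,0,1\}$ depends only on $\eta$ and the kind of $w$.

## 3 Pseudo Dimension and Known Proofs

### 3.1 Pseudo Dimension

Let $\operatorname{sgn}(z)$ be $1$ for $z\ge0$ and $0$ for $z<0$. Logarithms written "log" have base 2.

**Definition.** *A class $\mathcal F$ of functions $\mathbb R^n\to\mathbb R$* shatters *the examples $(s_1,u_1),\dots,(s_m,u_m)\in\mathbb R^n\times\mathbb R$ if the* dichotomies
$$\big(\operatorname{sgn}(f(s_1)-u_1),\dots,\operatorname{sgn}(f(s_m)-u_m)\big),\qquad f\in\mathcal F,$$
*exhaust $\{0,1\}^m$. The* pseudo dimension *of $\mathcal F$ is the supremum of the cardinalities of shattered sets.*

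For a network, or a class of networks with the same input nodes, $\mathcal F$ consists of all functions $\mathcal N(a,\cdot)$.

### 3.2 Known Proofs

Karpinski and Macintyre (1997) bound the number of dichotomies by the number of cells in an arrangement of hypersurfaces. Following Warren (1968), they bound the number of cells in terms of the connected components of intersections of at most $W$ hypersurfaces. These components are counted by a theorem of Khovanskiĭ (1991). Schmitt (2000) uses the version of this method given by Anthony and Bartlett (1999, Theorems 7.6, 7.8, and 7.13), in which nested functions are unfolded by intermediate variables. Arguments from o-minimality give finiteness for many architectures (see Kratsios et al., 2026), but by themselves no polynomial bound.

The bound on components rests in turn on Khovanskiĭ's bound for nondegenerate solutions (Khovanskiĭ, 1980, 1991). The most direct proof of the latter that we know is due to Lotz and Natarajan (2026). They apply a Rolle argument to closed curves under a properness assumption, remove the assumption by a second construction, and use Bézout's inequality as the base case.

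Several of our ideas come from this work and from other sources.

- The use of generic levels and the reduction to $W$ examples go back to Warren and to Karpinski and Macintyre. Fixing signs and then taking logarithms is Schmitt's treatment of product units.
- Khovanskiĭ introduced chains of functions. It is also his idea to replace the last function by a variable and to adjoin a Jacobian by a Rolle argument. What we change is the curve: we keep only the part where the Jacobian is large, which is always compact, and count its endpoints.
- Representing a set by a nearest point is an instance of the critical point method of real algebraic geometry (see Basu et al., 2006).
- The determinants in Lemma 4 are those of the interpolation formula of Kronecker (1865). Linear independence was used in a similar way by Rónyai et al. (2001) to count zero patterns.

## 4 Upper Bound

**Theorem 1.** *A feedforward network of $k$ sigmoidal and product units with $W$ parameters has pseudo dimension at most*
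$$4(Wk)^2+5Wk\log(7Wk).$$
*The same bound holds for every class of at most $(7Wk)^{Wk}$ such networks.*

We use two textbook facts, both proved in Milnor (1965).

- *Sard's theorem.* If $\Phi:\mathbb R^d\to\mathbb R^e$ is smooth, then almost every $v\in\mathbb R^e$ is a *regular value*, meaning that the derivative $\Phi'$ has rank $e$ at every point of $\Phi^{-1}(v)$.
- *Classification of curves.* A compact smooth one-dimensional manifold with boundary is a finite disjoint union of circles and closed arcs.

### 4.1 From Dichotomies to Equations

Let $f_1,\dots,f_m:\mathbb R^W\to\mathbb R$ be smooth. For $I\subseteq\{1,\dots,m\}$ write $f_I=(f_i)_{i\in I}$, and define a map from $\mathbb R^W\times\mathbb R^I$ to itself by

$$\Phi_I(a,\lambda)=\Big(a+\sum_{i\in I}\lambda_i\nabla f_i(a),\ f_I(a)\Big).$$

**Lemma 2.** *Suppose that for all $I$ with $|I|\le W$, every regular value of $\Phi_I$ has at most $B$ preimages. Then there are at most $(2m+1)^WB$ sign vectors $(\operatorname{sgn}f_1(a),\dots,\operatorname{sgn}f_m(a))$ with $a\in\mathbb R^W$.*

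*Proof.* Choose one witness $a$ for each sign vector. Take $\delta>0$ such that no $f_i$ has a value in $(-\delta,0)$ at a witness. By Sard's theorem there are $c\in\mathbb R^W$ and $\tau\in(-\delta,0)^m$ such that, for every $I$, the vector $\tau_I$ is a regular value of $f_I$ and $(c,\tau_I)$ is a regular value of $\Phi_I$.

For a sign vector $b$, consider the closed set

$$\{a:\ f_i(a)\ge\tau_i\text{ whenever }b_i=1,\ \ f_i(a)\le\tau_i\text{ whenever }b_i=0\}.$$

It contains the witness of $b$, so it has a point $a$ nearest to $c$. Let $I=\{i:f_i(a)=\tau_i\}$. The gradients $\nabla f_i(a)$, $i\in I$, are linearly independent, and hence $|I|\le W$. The other inequalities are strict at $a$, so $a$ is a local minimum of $\frac12\|a-c\|^2$ subject to $f_I=\tau_I$. The Lagrange multiplier rule gives a $\lambda$ with $\Phi_I(a,\lambda)=(c,\tau_I)$.

The triple $(I,b_I,a)$ determines $b$, because for $i\notin I$ we have $b_i=1$ exactly when $f_i(a)>\tau_i$. The pair $(I,b_I)$ can be written as a list of $W$ symbols, each a pair $(i,b_i)$ or a blank. Thus there are at most $(2m+1)^W$ such pairs, and each admits at most $B$ points $a$. □

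### 4.2 Counting Nondegenerate Zeros

Fix an integer $\alpha\ge1$. Smooth functions $g_1,\dots,g_q:\mathbb R^d\to\mathbb R$ form a *(Pfaffian) chain* of length $q$ if every partial derivative of $g_j$ is a polynomial of degree at most $\alpha$ in the coordinates $x_1,\dots,x_d$ and in $g_1,\dots,g_j$.

A function has *degree at most $p$* over the chain if it is a polynomial of degree at most $p$ in the coordinates and in $g_1,\dots,g_q$. Its partial derivatives then have degree at most $p+\alpha-1$.

A *system of size at most $D$*, for an integer $D$, is a map $F:\mathbb R^d\to\mathbb R^d$ whose components $F_i$ have degree at most $p_i$, where $p_i\ge1$ and

$$1+\alpha+\sum_{i=1}^d(p_i+\alpha)\le D.$$

A zero $x$ of $F$ is *nondegenerate* if $\det F'(x)\ne0$. The next lemma exchanges the last function of the chain for a variable.

**Lemma 3.** *Let $F$ be a system of size at most $D$ in $d$ variables over a chain $g_1,\dots,g_q$ with $q\ge1$, and let $N$ be a natural number. If $F$ has at least $N$ nondegenerate zeros, then so does some system of size at most $2D$ in $d+1$ variables over $g_1,\dots,g_{q-1}$.*

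*Proof.* After changing the sign of $F_1$ if necessary, we can pick a finite set $Z$ of at least $N/2$ zeros at which $\det F'>0$.

*The new system.* Write a new variable $y$ in place of $g_q$ in the polynomials that express the column vector $F$ and the row vector $g_q'$. This gives maps $G(x,y)$ and $P(x,y)$ over $g_1,\dots,g_{q-1}$ with

$$F(x)=G(x,g_q(x)),\qquad g_q'(x)=P(x,g_q(x)).$$

Let $G_x$ and $G_y$ be the derivatives of the map $G$ with respect to $x$ and $y$, and put

$$J=\det(G_x+G_yP).$$

By the chain rule, $J(x,g_q(x))=\det F'(x)$. Row $i$ of the matrix has degree at most $p_i+\alpha-1$, so $J$ has degree at most $D-\alpha-2$. Let $2r$ be the even one of the numbers $D-\alpha-1$ and $D-\alpha$, and define

$$\rho=(1+\|x\|^2+y^2+g_1^2+\dots+g_{q-1}^2)^r,\qquad \psi=J/\rho.$$

Since $J$ has degree less than $2r$, the function $\psi$ tends to $0$ as $\|(x,y)\|\to\infty$. For $c\in\mathbb R^d$ and $\varepsilon>0$, the system

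$$\tilde F=(G-c,\ J-\varepsilon\rho)$$

has size at most $D+2r+\alpha\le2D$, and the set

$$C=\{(x,y):G(x,y)=c,\ \psi(x,y)\ge\varepsilon\}$$

is compact.

*Choice of $c$ and $\varepsilon$.* Apply the inverse function theorem to $F$ in disjoint neighborhoods of the points of $Z$. It shows that, for all sufficiently small $c$ and $\varepsilon$, the set $C$ contains at least $N/2$ zeros of

$$h(x,y)=y-g_q(x).$$

By Sard's theorem we can choose such a pair $(c,\varepsilon)$ to be a regular value of $(G,\psi)$. On $C$ we have $J>0$, so $G'=(G_x,G_y)$ has rank $d$ there. Hence $C$ is a compact one-dimensional manifold with boundary $\{G=c,\ \psi=\varepsilon\}$. At a boundary point, $J-\varepsilon\rho=\rho(\psi-\varepsilon)$ has derivative $\rho\psi'$. Therefore every boundary point is a nondegenerate zero of $\tilde F$.

*Counting endpoints.* Let $(x(t),y(t))$ traverse a circle or an arc of $C$ with nonzero velocity. Then $G_x\dot x+G_y\dot y=0$. The quantity $\dot y-P\dot x$ never vanishes, since otherwise $(G_x+G_yP)\dot x=0$, which forces $\dot x=0$ and then $\dot y=0$. Choose the direction so that this quantity is positive.

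At a zero of $h$ we have $P=g_q'$, and so $\dot h=\dot y-P\dot x>0$. Thus $h$ is positive just after a zero. It cannot return to zero, because at the first return we would have $\dot h\le0$. It follows that a circle contains no zero of $h$ and an arc contains at most one. So $C$ has at least $N/2$ arcs, and these have at least $N$ endpoints. □

**Lemma 4.** *A system of size at most $D$ in $d$ variables over a chain of length $q$ has at most $(2^qD)^{d+q}$ nondegenerate zeros.*

*Proof.* The bound does not change when $(d,q,D)$ is replaced by $(d+1,q-1,2D)$. By Lemma 3 it therefore suffices to treat $q=0$, where $F$ is a polynomial map.

For each nondegenerate zero $z$, expand $F$ around $z$ to write

$$F(x)=M_z(x)(x-z).$$

Here $M_z$ is a polynomial matrix whose row $i$ has degree less than $p_i$, and $M_z(z)=F'(z)$. The polynomial $\det M_z$ is nonzero at $z$. It vanishes at every other zero $x$ of $F$, because $x-z$ lies in the kernel of $M_z(x)$. Hence the polynomials $\det M_z$ are linearly independent. They lie in the span of the $D^d$ monomials whose exponents are all less than $D$. □

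### 4.3 Application to Networks

From now on $\alpha=3k$.

**Lemma 5.** *Fix a network $\mathcal N$ as in Theorem 1, a category $A$, and an example $(s,u)$. There are a chain of length $2(k-1)$ on $\mathbb R^W$ and a function $f$ of degree at most $2$ over it, with partial derivatives of degree at most $3k-2$, such that*
$$\operatorname{sgn}(\mathcal N(a,s)-u)=\operatorname{sgn}f(a)\qquad\text{for all }a\in A.$$

*Proof.* We express the output of each node $i$, for $a\in A$, as $\eta_iy_i(a)$. Here $\eta_i\in\{-1,0,1\}$ is a constant, and $y_i$ is positive and smooth on all of $\mathbb R^W$. We write $\ell_i=\ln y_i$. For an input node we take $y_i$ constant, with $y_i=1$ if the input is $0$.

Number the computation nodes $1,\dots,k$ in an order of evaluation. For node $j$ we make the definitions in the first three rows below, where $i$ ranges over the nodes feeding into $j$. The last two rows follow by differentiation with respect to any one parameter.

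| | sigmoidal unit | product unit |
|---|---|---|
| $z_j$ | $\sum_iw_{ji}\eta_iy_i-t_j$ | $\sum_iw_{ji}\ell_i$ |
| $y_j$ | $\sigma(z_j)$ | $\exp(z_j)$ |
| $\eta_j$ | $1$ | the value of $\prod_i\eta_i^{w_{ji}}$ on $A$ |
| $\partial y_j$ | $y_j(1-y_j)\,\partial z_j$ | $y_j\,\partial z_j$ |
| $\partial\ell_j$ | $(1-y_j)\,\partial z_j$ | $\partial z_j$ |

By (1), $\eta_j$ is well defined and node $j$ outputs $\eta_jy_j$ on $A$.

The function $z_j$ is a polynomial of degree at most $2$ in $a$ and the earlier $y_i,\ell_i$. If the derivatives of these earlier functions have degree at most $3(j-1)$, then $\partial z_j$ has degree at most $3j-2$. Consequently $\partial y_j$ and $\partial\ell_j$ have degree at most $3j$. By induction, $y_1,\ell_1,\dots,y_{k-1},\ell_{k-1}$ is a chain, over which $z_k$ has degree at most $2$ and $\partial z_k$ has degree at most $3k-2$.

On $A$ the network output is $\sigma(z_k)$ or $\eta_k\exp(z_k)$, a continuous monotone function of $z_k$. The set of real arguments at which this function is at least $u$ is empty, a closed half-line, or $\mathbb R$. In each case it has the form $\{z:\beta z+\gamma\ge0\}$ for constants $\beta,\gamma$. Take $f=\beta z_k+\gamma$. □

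*Proof of Theorem 1.* Put $K=Wk$ and consider a class of at most $(7K)^K$ networks. Let $m$ be the minimum of its pseudo dimension and $20K^2$. Since subsets of shattered sets are shattered, some set of $m$ examples is shattered.

Fix a network and a category, and let $f_1,\dots,f_m$ be the functions that Lemma 5 assigns to these examples. For $|I|\le W$, concatenating the chains of the $f_i$ with $i\in I$ gives a chain of length $q\le2K-2W$. The map $\Phi_I$ has $d\le2W$ variables, and its components have degree at most $3k-1$ over this chain. For every $v$, the system $\Phi_I-v$ therefore has size at most

$$1+3k+2W(6k-1)\le15K.$$

If $v$ is a regular value, all zeros of this system are nondegenerate. Since $q\le 2K-2$ and $d+q\le2K$, Lemma 4 bounds their number by

$$(2^{2K-2}\cdot15K)^{2K}\le(4K\cdot2^{2K})^{2K}=:B.$$

We apply Lemma 2 and sum over all networks and all $3^W$ categories to obtain

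$$2^m\le(7K)^K\,(6m+3)^W\,B.$$

Using $6m+3\le(12K)^2$, $W\le K$, and $12\cdot4\le7^2$, we get

$$m\le K\log(7K)+2K\log(12K)+2K\log(4K)+4K^2\le4K^2+5K\log(7K).$$

As $\log(7K)\le3K$, this gives $m\le19K^2<20K^2$. Hence $m$ is the pseudo dimension itself, and the bound is proved. □

The bound for learned unit types (Schmitt, 2000, Corollary 13) follows at once. The connections may be learned as well.

**Corollary 6.** *The bound of Theorem 1 holds for*

*(a) every class obtained from one architecture with $k$ computation nodes and $W$ parameters by varying the unit types;*

*(b) the class of all networks with $n$ input nodes, $k$ computation nodes, and $W$ parameters in which each weight and each threshold is a separate parameter.*

*Proof.* In (a) there are at most $2^k$ networks. In (b) every input node has an outgoing connection and every computation node an incoming one, so $n,k\le W$. A network is specified by its unit types and by the position of each parameter. Counting a threshold as a connection from a node to itself, there are at most $k(n+k)\le2Wk$ positions. This gives at most $2^k(2Wk)^W\le(7Wk)^{Wk}$ networks. □

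## 5 Summary and Conclusions

We have proved the pseudo dimension bound for networks of product and sigmoidal units from textbook facts, with Schmitt's leading term and a smaller second term. Table 1 shows what replaces each part of the earlier proof, including the parts that enter it by citation.

| Task | Earlier proof | This proof |
|---|---|---|
| Reducing to $W$ examples | Warren's count of cells | nearest point (Lemma 2) |
| Counting components of solution sets | Khovanskiĭ's components bound | not needed |
| Removing a transcendental function | Rolle argument, with separate treatment of noncompact curves | endpoints of one compact curve (Lemma 3) |
| Counting zeros of polynomial systems | Bézout's theorem | linear independence (Lemma 4) |
| Handling nested units | theorem on intermediate variables | chain rule (Lemma 5) |

Table 1: The ingredients of the two proofs.

Lemma 4 is weaker than Khovanskiĭ's bound, but it suffices for the theorem. More can be obtained from Bézout's inequality, which states that a square polynomial system has at most as many nondegenerate zeros as the product of its degrees. After $q$ applications of Lemma 3, the original $d$ equations have degree at most $D$ and the added ones have degrees at most $D,2D,\dots,2^{q-1}D$. Lemma 4 then improves to $2^{q(q-1)/2}D^{d+q}$, and the calculation above yields the bound $2(Wk)^2+5Wk\log(15Wk)$.

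The order $W^2k^2$ is not improved, and the gap to the lower bound $\Omega(W^2)$ for sigmoidal networks (Koiran and Sontag, 1997) remains. In our proof the quadratic term has a single source, the doubling of the size in Lemma 3. It would be interesting to know whether this doubling can be avoided for systems that arise from networks, where the chain consists of at most $W$ independent short chains.
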